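\documentclass[11pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bL}{\bar{\Lambda}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{argmin}

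\title{Sharp Convergence Rates of Policy Mirror Descent\\
for Robust Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study robust policy mirror descent (RPMD) for discounted robust Markov decision
processes (MDPs) with $(\mathbf{s},\mathbf{a})$-rectangular uncertainty. Li, Lan and Zhao
proved that RPMD converges linearly, with a rate and a stepsize condition that both involve
distribution mismatch coefficients. We give an explicit bound, free of these coefficients,
for every stepsize sequence and every Bregman divergence. For the KL divergence we show
that the bound is attained up to a factor $e^{-9(1-\gamma)}$, for every stepsize sequence
and at every iteration, where $\gamma$ is the discount factor. This determines the
worst-case behavior of the robust natural policy gradient method and separates it from the
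non-robust one. Doubling stepsizes reach accuracy $\epsilon$ at all states in
$\cO(H\log(H/\epsilon))$ iterations, where $H=1/(1-\gamma)$. A constant stepsize has
worst-case rate $k^{-(1-\gamma)}$ instead of $1/k$, and needs $e^{\Omega(n)}$ iterations
on an instance with $n+3$ states and $H=n$. For the Euclidean divergence with constant
stepsize $\eta$, we show that the iteration complexity is
$\Theta(H\log(H/\epsilon)+H^2/(\eta\epsilon))$. We also remove the mismatch coefficients
from the guarantee for stochastic RPMD.
\end{abstract}

\section{Introduction}

A robust MDP is given by finite state and action spaces $\cS$ and $\cA$ with
$|\cA|\ge2$, a cost $c:\cS\times\cA\to[0,1]$, a discount factor $\gamma\in(0,1)$, and a
set $\cP$ of transition kernels. We write $H=1/(1-\gamma)$, and $\Delta_{\mathcal X}$ for
the probability simplex over a finite set $\mathcal X$. The robust value of a stationary
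randomized policy $\pi$ is
\begin{align*}
V^\pi_r(s)=\max_{\PP\in\cP}\ \EE\Big[\sum_{t\ge0}\gamma^tc(s_t,a_t)\ \Big|\ s_0=s,\
a_t\sim\pi(\cdot|s_t),\ s_{t+1}\sim\PP(\cdot|s_t,a_t)\Big],
\end{align*}
and the task is to minimize it at all states. We work with the following class of sets.

\begin{definition}[Rectangular Uncertainty and Its Level]\label{def_level}
The set $\cP$ is $(\mathbf{s},\mathbf{a})$-rectangular if $\cP=\prod_{s,a}\cP_{s,a}$ for
nonempty compact sets $\cP_{s,a}\subset\Delta_\cS$. It has \emph{level} $R\in[0,1]$ if there
is a kernel $\PP_{\mathrm N}$ such that
\begin{align*}
\cP_{s,a}\subset(1-R)\,\PP_{\mathrm N}(\cdot|s,a)+R\,\Delta_\cS,
\qquad\forall(s,a)\in\cS\times\cA.
\end{align*}
To a level $R$ we associate the exponent
\begin{align}\label{eq_theta}
\theta_R=\frac{1-\gamma}{1-\gamma+\gamma R}\in[1-\gamma,1].
\end{align}
\end{definition}

Every rectangular set has level $1$, so statements for $R=1$ involve no further assumption.
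Level $0$ means a standard MDP, and the levels in between correspond to the contamination
model of \cite[Section 5]{LLZ}. Under rectangularity, which we assume throughout, there is
a policy $\pi^*$ with $V^*_r:=V^{\pi^*}_r\le V^\pi_r$ for all $\pi$ \cite{Iyengar,NEG}.

Li, Lan and Zhao \cite{LLZ} introduced robust policy mirror descent (RPMD), which takes a
mirror descent step of size $\eta_k$ at each state, using the robust state-action value
function as the gradient. With the KL divergence it is the robust version of the natural
policy gradient method \cite{Kakade}. Their main theorem concerns the optimality gap
averaged over a distribution $\rho$. It states that this gap decays like
\begin{align}\label{eq_source}
\Big(1-\frac{1-\gamma}{M}\Big)^k,\qquad\text{provided that}\qquad
\eta_k\ge M'\Big(1-\frac{1-\gamma}{M}\Big)^{-1}\eta_{k-1}.
\end{align}
Here $M=\sup_{\PP}\norm{d^{\PP}/\rho}_\infty$ and
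$M'=\sup_{\PP,\PP'}\norm{d^{\PP}/d^{\PP'}}_\infty$, where $d^{\PP}$ is the discounted
visitation measure of $\pi^*$ under $\PP\in\cP$, started from $\rho$. Both coefficients are
unknown in practice, and $M$ can be of order $|\cS|$ even for uniform $\rho$. The
constant-stepsize results of \cite{LLZ} depend on $|\cS|$ and exclude the KL divergence.

For standard MDPs, natural policy gradient with a constant stepsize converges at the
dimension-free rate $\cO(1/k)$ \cite{AKLM}. One might expect a better proof to give the same
in the robust setting. The following informal example indicates why this is impossible. It
is made rigorous in Section~\ref{sec_lower}.

\begin{example}[Nature exploits the slowest state]\label{example}
Consider states $s_x$ indexed by a fine grid of numbers $x\in(0,1]$. At $s_x$ the agent may
\emph{exit}, at a total discounted cost $Hx$. It may also \emph{continue} at no cost, in
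which case nature picks the next state $s_y$. Always continuing is optimal and has value
zero. However, nature sends the agent to the state with the largest current value, say
$Hu_k$ at iteration $k$, so continuing appears to cost $\gamma Hu_k$. With the KL divergence
and a large constant stepsize, the policy is nearly greedy for the \emph{average} of all
past action values. It therefore exits when $x<\gamma\bar u_k$, where
$\bar u_k=\frac1k\sum_{t<k}u_t$. This suggests $u_k\approx\gamma\bar u_k$, and the solution
of this recursion decays like $k^{-(1-\gamma)}$.
\end{example}

\vspace{0.05in}
{\bf Related Literature.}
Robust value and policy iteration converge at the rate $\gamma^k$ \cite{Iyengar,NEG}, so
our lower bounds concern RPMD and not the planning problem itself. Among first-order
methods, Wang and Zou \cite{WZ} treat a particular contamination set. Wang, Xu, Ho and
Petrik \cite{WXHP} study a double-loop mirror descent method with inexact inner
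maximization, whose linear rate again involves a mismatch coefficient. Kitamura et al.\
\cite{Kitamura} prove an $\cO(\epsilon^{-4})$ bound for projected subgradient descent under
conditions that include $(\mathbf{s},\mathbf{a})$-rectangularity. Zhou et al.\ \cite{Zhou}
state an $\cO(1/k)$ optimization error for a robust natural actor-critic method with a
constant stepsize, for two particular families of uncertainty sets and under further
assumptions. Our results show that such a rate, with polynomial constants, cannot extend to
general rectangular sets.

For standard MDPs, linear convergence of policy mirror descent is proved in \cite{Lan,Xiao}.
Johnson, Pike-Burke and Rebeschini \cite{JPR} obtain the rate $\gamma^k$ in the sup norm
with adaptive stepsizes, by an argument that avoids visitation measures. They also prove a
lower bound of order $\gamma^k$, which is the same for all stepsizes. Ju and Lan
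\cite{JuLan} obtain distribution-free linear convergence with scheduled stepsizes. Closest
to our upper bound is the work of Nanda and Chen \cite{NC}. For natural policy gradient
and policy dual averaging in standard MDPs, they prove the rate $(\gamma+(1-\gamma)/r)^k$
when the cumulative stepsize grows by a factor $r$ per iteration, using only monotone
improvement and contraction. The case $R=1$ of our Theorem~\ref{thm_upper} carries this
mechanism over to RPMD, and we do not claim the mechanism as new. What we add is that the
resulting bound is the true worst case for robust MDPs, although it is loose for standard
ones. Two related slowdowns are also known. The exponent $1-\gamma$ arises in Q-learning with
learning rate $1/k$ \cite{Szepesvari,EDM}, and softmax policy gradient without
preconditioning can take exponential time in standard MDPs \cite{LWCC}. We are not aware of
an earlier exponential lower bound for natural policy gradient with exact evaluation in
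rectangular robust MDPs, or of a lower bound that is tight for every stepsize sequence.

\vspace{0.1in}
This paper makes three contributions. The first is the following replacement for
\eqref{eq_source}. Throughout, $\Lambda_k=\sum_{t<k}\eta_t$ is the cumulative stepsize, with
$\Lambda_0=0$.

\begin{theorem}\label{thm_main}
Fix $\gamma\in(0,1)$, an integer $m\ge2$, and any positive stepsizes $\{\eta_t\}$. Run RPMD
with the KL divergence from the uniform policy, and let $W_k$ be the supremum of
$\norm{V_r^{\pi_k}-V_r^*}_\infty$ over all $(\mathbf{s},\mathbf{a})$-rectangular robust MDPs
with $m$ actions and discount factor $\gamma$. Then for every $k\ge1$,
\begin{align*}
e^{-9(1-\gamma)}\,H\,\Gamma_k\ \le\ W_k\ \le\ H\,\Gamma_k,\qquad
\Gamma_k=\prod_{t=0}^{k-1}\Big(\gamma+(1-\gamma)
\frac{\max\{\Lambda_t,\log m\}}{\max\{\Lambda_{t+1},\log m\}}\Big).
\end{align*}
\end{theorem}

The ratio of the two sides tends to $1$ as $\gamma\to1$, uniformly in $k$, $m$ and the
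stepsizes. The upper bound extends to all Bregman divergences. For doubling stepsizes it
gives the rate $((1+\gamma)/2)^k$ at every state, so that $M$ disappears from the iteration
complexity and $M'$ from the stepsize rule.

Second, we determine the behavior of constant stepsizes for the two standard divergences.
For the KL divergence at level $R$, the worst-case rate is $k^{-\theta_R}$, and for every
$R>0$ there are instances on which exponentially many iterations are needed. For the
Euclidean divergence the complexity is $\Theta(H\log(H/\epsilon)+H^2/(\eta\epsilon))$. The
latter bound does not depend on $|\cS|$, which answers the first question raised in
\cite[Section 6]{LLZ}.

Third, we remove $M$ and $M'$ from the linear convergence guarantee for stochastic RPMD,
including its noise floor.

Section~\ref{sec_structure} collects the properties of robust values and of $\Gamma_k$ that
we need. Sections~\ref{sec_upper} and~\ref{sec_lower} prove the upper and lower bounds,
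Section~\ref{sec_stochastic} treats the stochastic method, and Section~\ref{sec_conclusion}
lists what remains open.

\section{Structural Properties}\label{sec_structure}

This section prepares two tools: the robust Bellman operator, and a scalar recursion that
governs both our upper and our lower bounds.

\subsection{Structure of Robust Bellman Operators}

Inequalities between vectors are entrywise, and
$\inner{Q}{\pi}_s=\sum_aQ(s,a)\pi(a|s)$. For a policy $\pi$ define
\begin{align*}
[\cT^\pi V](s)=\sum_{a\in\cA}\pi(a|s)\Big(c(s,a)+\gamma\max_{p\in\cP_{s,a}}p^\top V\Big).
\end{align*}
We use the following standard facts (\cite{Iyengar,NEG}; see \cite[Section 2.1]{LLZ} for
randomized policies). The operator $\cT^\pi$ is monotone, is a $\gamma$-contraction in
$\norm{\cdot}_\infty$, and satisfies $\cT^\pi(V+b\one)=\cT^\pi V+\gamma b\one$ for
$b\in\RR$. Its fixed point is $V^\pi_r\in[0,H]^{\cS}$. The robust state-action value
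function satisfies
\begin{align}\label{eq_Q}
Q^\pi_r(s,a)=c(s,a)+\gamma\max_{p\in\cP_{s,a}}p^\top V^\pi_r .
\end{align}
Hence $[\cT^{\pi'}V^\pi_r](s)=\inner{Q^\pi_r}{\pi'}_s$ and
$V^\pi_r(s)=\inner{Q^\pi_r}{\pi}_s$.

\begin{lemma}\label{lem_level}
Suppose $\cP$ has level $R$, and let $P$ be the stochastic matrix with entries
$P(s,s')=\sum_a\pi^*(a|s)\PP_{\mathrm N}(s'|s,a)$. For any policy $\pi$, the gap
$G=V^\pi_r-V^*_r$ satisfies
\begin{align*}
\inner{Q^\pi_r}{\pi^*}_s-V^*_r(s)\le\gamma(1-R)[PG](s)+\gamma R\norm{G}_\infty,
\qquad\forall s\in\cS.
\end{align*}
\end{lemma}

\begin{proof}
By \eqref{eq_Q} and Definition~\ref{def_level},
\begin{align*}
Q^\pi_r(s,a)-Q^{\pi^*}_r(s,a)\le\gamma\max_{p\in\cP_{s,a}}p^\top G
\le\gamma(1-R)\,\PP_{\mathrm N}(\cdot|s,a)^\top G+\gamma R\norm{G}_\infty.
\end{align*}
Averaging over $a\sim\pi^*(\cdot|s)$ gives the claim.
\end{proof}

\subsection{A Scalar Rate Function}

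Given positive stepsizes, $\theta\in(0,1]$ and $\lambda>0$, define
\begin{align}\label{eq_Gamma}
\Gamma_k(\theta,\lambda)=\prod_{t=0}^{k-1}\Big(1-\theta+\theta\frac{\bL_t}{\bL_{t+1}}\Big),
\qquad\bL_t=\max\{\Lambda_t,\lambda\}.
\end{align}
The quantity in Theorem~\ref{thm_main} is $\Gamma_k(1-\gamma,\log m)$.

\begin{lemma}\label{lem_Gamma}
The following statements hold for every $k\ge0$.
\begin{enumerate}
\item[(a)] If a real sequence satisfies $b_t=b_0$ whenever $\Lambda_t\le\lambda$, then
\begin{align*}
\sum_{t<k}\eta_tb_t=b_0\min\{\Lambda_k,\lambda\}+\sum_{t<k}(\bL_{t+1}-\bL_t)b_t.
\end{align*}
\item[(b)] If real numbers $u_0,\dots,u_k\le1$ satisfy
$\Lambda_ju_j\le\theta\lambda+(1-\theta)\sum_{t<j}\eta_tu_t$ for $1\le j\le k$, then
$u_k\le\Gamma_k(\theta,\lambda)$.
\item[(c)] If $\lambda\le\lambda'$, then
$(\lambda/\lambda')^\theta\,\Gamma_k(\theta,\lambda')\le\Gamma_k(\theta,\lambda)
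\le\Gamma_k(\theta,\lambda')$.
\item[(d)] We have $\Gamma_k(\theta,\lambda)\ge(\lambda/\bL_k)^\theta$. If $k\ge1$ and
$\eta_t\le\eta$ for all $t<k$, then also
$\Gamma_k(\theta,\lambda)\le((\lambda+\eta)/\Lambda_k)^\theta$.
\end{enumerate}
\end{lemma}

The proof is elementary and is given in Appendix~\ref{sec_appendix}.

\section{Robust Policy Mirror Descent with Arbitrary Stepsizes}\label{sec_upper}

Let $w$ be a strictly convex function on $\Delta_\cA$, with Bregman divergence
$D(p,q)=w(p)-w(q)-\inner{\nabla w(q)}{p-q}$. Starting from $\pi_0$, consider the update
\begin{align}\label{eq_update}
\pi_{k+1}(\cdot|s)=\argmin_{p\in\Delta_\cA}\
\eta_k\inner{\widehat Q_k(s,\cdot)}{p}+D(p,\pi_k(\cdot|s)),\qquad\forall s\in\cS.
\end{align}
RPMD \cite{LLZ} is the case $\widehat Q_k=Q^{\pi_k}_r$, and its stochastic variant SRPMD
uses a random estimate of $Q^{\pi_k}_r$. We assume that the iterates are well defined, that
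$w$ is differentiable at them, and that $D_w=\sup_{s,p}D(p,\pi_0(\cdot|s))$ is finite. This
holds for the Euclidean divergence $D(p,q)=\norm{p-q}_2^2$, with $D_w\le2$. It also holds for
the KL divergence with uniform $\pi_0$, where $D_w=\log|\cA|$. We call the latter method
KL-RPMD.

The optimality condition of \eqref{eq_update} gives the three-point inequality
(\cite{CT}; see also \cite[Section 3]{LLZ}): for all $p\in\Delta_\cA$ and $s\in\cS$,
\begin{align}\label{eq_three}
\eta_k\inner{\widehat Q_k(s,\cdot)}{\pi_{k+1}(\cdot|s)-p}
\le D(p,\pi_k(\cdot|s))-D(p,\pi_{k+1}(\cdot|s)).
\end{align}
We abbreviate
\begin{align*}
G_k=V^{\pi_k}_r-V^*_r,\quad g_k=\norm{G_k}_\infty,\quad
D_k(s)=D(\pi^*(\cdot|s),\pi_k(\cdot|s)),\quad
\sigma_k=\norm{\widehat Q_k-Q^{\pi_k}_r}_\infty.
\end{align*}
Note that $0\le G_k\le H\one$. The next lemma describes one step of the method. The error
$\sigma_k$ is zero until Section~\ref{sec_stochastic}.

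\begin{lemma}\label{lem_step}
Suppose $\cP$ has level $R$, and let $P$ be as in Lemma~\ref{lem_level}. For all $k\ge0$,
\begin{align}
G_{k+1}&\le G_k+2H\sigma_k\one,\label{eq_monotone}\\
\eta_kG_{k+1}&\le D_k-D_{k+1}+\gamma(1-R)\eta_kPG_k
+\eta_k(\gamma Rg_k+2H\sigma_k)\one.\label{eq_step}
\end{align}
\end{lemma}

\begin{proof}
Taking $p=\pi_k(\cdot|s)$ in \eqref{eq_three} gives
$\inner{\widehat Q_k}{\pi_{k+1}-\pi_k}_s\le0$. Hence
$\cT^{\pi_{k+1}}V^{\pi_k}_r\le V^{\pi_k}_r+2\sigma_k\one$. Since $1+\gamma H=H$, the vector
$Z=V^{\pi_k}_r+2H\sigma_k\one$ satisfies $\cT^{\pi_{k+1}}Z\le Z$. The iterates of
$\cT^{\pi_{k+1}}$ started from $Z$ therefore decrease to $V^{\pi_{k+1}}_r$, so that
$V^{\pi_{k+1}}_r\le\cT^{\pi_{k+1}}Z\le Z$. This proves \eqref{eq_monotone}. Moreover,
\begin{align*}
V^{\pi_{k+1}}_r(s)
\overset{(a)}{\le}\inner{Q^{\pi_k}_r}{\pi_{k+1}}_s+2\gamma H\sigma_k
\overset{(b)}{\le}\inner{Q^{\pi_k}_r}{\pi^*}_s+\frac{D_k(s)-D_{k+1}(s)}{\eta_k}+2H\sigma_k,
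\end{align*}
where $(a)$ restates $V^{\pi_{k+1}}_r\le\cT^{\pi_{k+1}}Z$, and $(b)$ uses \eqref{eq_three}
with $p=\pi^*(\cdot|s)$ together with
$\inner{Q^{\pi_k}_r-\widehat Q_k}{\pi_{k+1}-\pi^*}_s\le2\sigma_k$. Subtracting $V^*_r(s)$
and applying Lemma~\ref{lem_level} gives \eqref{eq_step}.
\end{proof}

The analysis in \cite{LLZ} averages over states before summing over iterations. Its
averaging measure changes with the worst-case kernel, which is the source of $M'$. We sum
over iterations first, so that the divergences telescope at each state.

\begin{theorem}\label{thm_upper}
Suppose $\cP$ has level $R$. For any positive stepsizes and any $k\ge1$, RPMD satisfies
\begin{align*}
\norm{V^{\pi_k}_r-V^*_r}_\infty\le H\,\Gamma_k(\theta_R,\lambda),\qquad
\lambda=D_w+\gamma(1-R)H\max_{t<k}\eta_t.
\end{align*}
In particular, $\norm{V^{\pi_k}_r-V^*_r}_\infty\le H\,\Gamma_k(1-\gamma,D_w)$ for every
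$(\mathbf{s},\mathbf{a})$-rectangular uncertainty set.
\end{theorem}

\begin{proof}
Let $\eta=\max_{t<k}\eta_t$, and for $1\le j\le k$ let $S_j=\sum_{t<j}\eta_tG_{t+1}$. The
vectors $G_t$ are nonincreasing by \eqref{eq_monotone}. Therefore
\begin{align}\label{eq_S}
\Lambda_jG_j\le S_j,\qquad
\sum_{t<j}\eta_tG_t=S_j+\sum_{t<j}\eta_t(G_t-G_{t+1})\le S_j+\eta H\one.
\end{align}
Summing \eqref{eq_step} over $t<j$ and using the second part of \eqref{eq_S}, we get
\begin{align*}
S_j\le\gamma(1-R)PS_j+\Big(\lambda+\gamma R\sum_{t<j}\eta_tg_t\Big)\one.
\end{align*}
Since $S_j\ge0$ and $P$ is stochastic, this and the first part of \eqref{eq_S} imply
\begin{align*}
(1-\gamma+\gamma R)\,\Lambda_jg_j\le(1-\gamma+\gamma R)\norm{S_j}_\infty
\le\lambda+\gamma R\sum_{t<j}\eta_tg_t.
\end{align*}
By \eqref{eq_theta}, the numbers $u_t=g_t/H\le1$ thus satisfy
$\Lambda_ju_j\le\theta_R\lambda+(1-\theta_R)\sum_{t<j}\eta_tu_t$. The first claim follows
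from Lemma~\ref{lem_Gamma}(b), and the second is the case $R=1$.
\end{proof}

\subsection{Rates for Increasing Stepsizes}

Any geometric growth of the stepsizes now gives linear convergence.

\begin{corollary}\label{cor_linear}
Let $r>1$, and suppose $\Lambda_{t+1}\ge r\Lambda_t$ for all $t$. This holds in particular if
$\eta_{t+1}\ge r\eta_t$ for all $t$. Then for every $k\ge1$,
\begin{align*}
\norm{V^{\pi_k}_r-V^*_r}_\infty\le H\max\Big\{1,\frac{D_w}{\eta_0}\Big\}^{1-\gamma}
\Big(\gamma+\frac{1-\gamma}{r}\Big)^{k-1}.
\end{align*}
\end{corollary}

\begin{proof}
Lemma~\ref{lem_Gamma}(c) gives
$\Gamma_k(1-\gamma,D_w)\le\max\{1,D_w/\eta_0\}^{1-\gamma}\,\Gamma_k(1-\gamma,\eta_0)$. In the
product defining $\Gamma_k(1-\gamma,\eta_0)$, the first factor equals $1$ and each other
factor is at most $\gamma+(1-\gamma)/r$. Now apply Theorem~\ref{thm_upper}.
\end{proof}

With $\eta_t=2^tD_w$, the gap is at most $\epsilon<H$ at every state once
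$k\ge1+2H\log(H/\epsilon)$. Compared with \eqref{eq_source}, this removes the factor $M$ from
the iteration complexity, and the stepsizes use no information about $\cP$ or $\gamma$.
Faster growth recovers the rate of policy iteration. Indeed, if $\eta_0\ge D_w$ and
$B=\sum_{t\ge1}\Lambda_t/\Lambda_{t+1}<\infty$, then \eqref{eq_Gamma} gives
$\Gamma_k(1-\gamma,D_w)\le e^{(1-\gamma)B/\gamma}\gamma^{k-1}$.

\subsection{Rates for Constant Stepsizes}

Our first bound for constant stepsizes covers all divergences, including the KL divergence.

\begin{corollary}\label{cor_constant}
If $\cP$ has level $R$ and $\eta_t=\eta$ for all $t$, then for every $k\ge1$,
\begin{align*}
\norm{V^{\pi_k}_r-V^*_r}_\infty\le H\Big(\frac{D_w/\eta+(1-\gamma R)H}{k}\Big)^{\theta_R}.
\end{align*}
\end{corollary}

\begin{proof}
Combine Theorem~\ref{thm_upper} with Lemma~\ref{lem_Gamma}(d), and use
$\gamma(1-R)H+1=(1-\gamma R)H$.
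\end{proof}

At $R=0$ this is the known $\cO(1/k)$ rate \cite{AKLM,Xiao}, and at $R=1$ the exponent drops
to $1-\gamma$. If the divergence stays bounded along the iterates, the analysis can be
restarted at any iteration, and the rate $1/k$ is recovered at every level.

\begin{theorem}\label{thm_bounded}
Suppose that $D_t(s)\le\bar D$ and $\eta_t\ge\eta$ for all $s$ and $t$, where $\bar D,\eta>0$.
For the Euclidean divergence one can take $\bar D=2$. Then for any $\epsilon\in(0,H)$, RPMD
satisfies $\norm{V^{\pi_k}_r-V^*_r}_\infty\le\epsilon$ whenever
\begin{align*}
k\ge1+2H\log\frac H\epsilon+\frac{4\bar DH^2}{\eta\epsilon}.
\end{align*}
\end{theorem}

\begin{proof}
Sum \eqref{eq_step} with $R=1$ over $j\le t<j+n$, and divide by
$\sum_{t=j}^{j+n-1}\eta_t\ge n\eta$. Since $G_{j+n}\le G_{t+1}$ and $g_t\le g_j$ for these
$t$, we obtain
\begin{align}\label{eq_restart}
g_{j+n}\le\gamma g_j+\frac{\bar D}{n\eta},\qquad\forall j\ge0,\ n\ge1.
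\end{align}
Let $\epsilon_i=H((1+\gamma)/2)^i$ and $n_i=\lceil2\bar DH/(\eta\epsilon_i)\rceil$. We have
$g_0\le\epsilon_0$, and by \eqref{eq_restart}, $g_j\le\epsilon_i$ implies
$g_{j+n_i}\le\epsilon_{i+1}$. Let $I$ be the first index with $\epsilon_I\le\epsilon$. Then
$I\le1+2H\log(H/\epsilon)$, and
$\sum_{i<I}\epsilon_i^{-1}\le2H/\epsilon_{I-1}\le2H/\epsilon$. Hence $g_k\le\epsilon$ for all
$k\ge\sum_{i<I}n_i$, and this sum is at most $I+4\bar DH^2/(\eta\epsilon)$.
\end{proof}

For the Euclidean divergence and an initial gap of order $H$, the bound in
\cite[Section 3.2]{LLZ} is $\cO(MH^2/\epsilon+|\cS|^2H^3/(\eta\epsilon^2))$.
Theorem~\ref{thm_bounded} improves both terms. For other bounded divergences it also
dispenses with the strong convexity of the sets $\cP_{s,a}$ that is assumed in
\cite[Appendix B]{LLZ}.

\section{Lower Bounds for Robust Policy Mirror Descent}\label{sec_lower}

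All our lower bounds use one family of instances, which formalizes Example~\ref{example}.
Let $\delta_s$ denote the point mass at $s$.

\begin{definition}[Hard Instance]\label{def_hard}
Let $X\subset(0,1]$ be finite and nonempty, $R\in[0,1]$, and $m\ge2$. The robust MDP
$\cM(X,R,m)$ has $m$ actions and state space $\{s_x:x\in X\}\cup\{z_0,z_1\}$. Under every
action, the state $z_i$ is absorbing and has cost $i$. At $s_x$ there are two kinds of
actions.
\begin{itemize}
\item One action, \emph{continue}, has cost $0$. Its set of transition laws consists of all
$(1-R)\delta_{s_x}+R\mu$, where $\mu$ is a distribution on $\{s_y:y\in X\}$.
\item The other $m-1$ actions, called \emph{exit}, have cost $x$ and the single transition
law $(1-R)\delta_{s_x}+R(x\delta_{z_1}+(1-x)\delta_{z_0})$.
\end{itemize}
\end{definition}

The instance has level $R$, with $\PP_{\mathrm N}(\cdot|s,a)=\delta_s$. The next lemma shows
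that its states interact only through the optimality gap.

\begin{lemma}\label{lem_hard}
Let $\theta=\theta_R$. For a policy $\pi$ in $\cM(X,R,m)$, let $p(x)$ be the total
probability of the exit actions at $s_x$, and let $u=\norm{V^\pi_r-V^*_r}_\infty/H$. Then
for all $x\in X$ we have $V_r^*(s_x)=0$ and
\begin{align}
V^\pi_r(s_x)/H&=p(x)\,x+(1-p(x))(1-\theta)u,\label{eq_value}\\
Q^\pi_r(s_x,\mathrm{exit})-Q^\pi_r(s_x,\mathrm{continue})
&=\frac{x-(1-\theta)u}{\theta}.\label{eq_adv}
\end{align}
If $p(x)>0$, then moreover
\begin{align}\label{eq_odds}
u\ge\frac{x}{1+\theta\,\frac{1-p(x)}{p(x)}}.
\end{align}
\end{lemma}

\begin{proof}
Every policy has value $iH$ at $z_i$, and always continuing has value $0$ at each $s_x$.
Thus $V^*_r(s_x)=0$ and $u=\max_xv(x)$, where $v(x)=V^\pi_r(s_x)/H$. Put
$\kappa=1-\gamma+\gamma R$, so that $1-\gamma=\kappa\theta$ and $\gamma R=\kappa(1-\theta)$.
By \eqref{eq_Q},
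\begin{align*}
Q^\pi_r(s_x,\mathrm{continue})/H&=(1-\kappa)v(x)+\kappa(1-\theta)u,\\
Q^\pi_r(s_x,\mathrm{exit})/H&=(1-\gamma)x+(1-\kappa)v(x)+\gamma Rx=(1-\kappa)v(x)+\kappa x.
\end{align*}
Averaging these two identities under $\pi$ gives \eqref{eq_value}. Subtracting them gives
\eqref{eq_adv}, because $\kappa H=1/\theta$. Finally, $u\ge v(x)$ and \eqref{eq_value} yield
$(p(x)+\theta(1-p(x)))\,u\ge p(x)\,x$, which is \eqref{eq_odds}.
\end{proof}

We write $p_k(x)$ and $u_k=g_k/H$ for these quantities at $\pi_k$. KL-RPMD has the closed
form $\pi_k(a|s)\propto\exp(-\sum_{t<k}\eta_tQ^{\pi_t}_r(s,a))$. By \eqref{eq_adv} it
therefore satisfies
\begin{align}\label{eq_KL}
\frac{1-p_k(x)}{p_k(x)}=\frac1{m-1}
\exp\Big(\frac{\Lambda_kx-(1-\theta)\sum_{t<k}\eta_tu_t}{\theta}\Big).
\end{align}

\subsection{KL Divergence with Arbitrary Stepsizes}

To match Theorem~\ref{thm_upper}, we include one state for each iteration $k$. Its exit cost
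is tuned so that \eqref{eq_odds} is nearly as large as possible at that iteration.

\begin{theorem}\label{thm_lower}
Fix $\gamma\in(0,1)$, $R\in[0,1]$, $m\ge2$, $K\ge0$, and any positive stepsizes. There is an
instance $\cM(X,R,m)$ with at most $K+3$ states on which KL-RPMD satisfies
\begin{align*}
\norm{V^{\pi_k}_r-V^*_r}_\infty\ge e^{-9\theta_R}\,H\,\Gamma_k(\theta_R,\log m),
\qquad\forall\,0\le k\le K.
\end{align*}
\end{theorem}

\begin{proof}
Write $\theta=\theta_R$, and let $\omega>0$ solve $\omega e^\omega=(m-1)/e$. At
$y=(\log m)/e$ we have $ye^y\le\sqrt m\,(\log m)/e\le(m-1)/e$, where we used
$\log m\le\sqrt m-1/\sqrt m$. Hence
\begin{align}\label{eq_omega}
\omega\ge(\log m)/e>1/4.
\end{align}

\emph{Construction.} Set $\lambda=\omega+\theta$ and $\bL_t=\max\{\Lambda_t,\lambda\}$. The
function
\begin{align*}
\zeta(y)=y+\theta+\theta\log\frac{y}{m-1}
\end{align*}
is an increasing bijection from $(0,\infty)$ to $\RR$, with $\zeta'\ge1$ and
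$\zeta(\omega)=(1-\theta)\omega$. Starting from $y_0=\omega$, define
\begin{align}\label{eq_y}
\ell_t=\frac{y_t}{\bL_t},\qquad x_t=\frac{y_t+\theta}{\bL_t},\qquad
\zeta(y_{t+1})=\zeta(y_t)+(1-\theta)(\bL_{t+1}-\bL_t)\,\ell_t.
\end{align}
The sequence $\{y_t\}$ is nondecreasing. Whenever $\Lambda_t\le\lambda$ we have $y_t=\omega$,
$x_t=1$ and $\ell_t=\ell_0=\omega/\lambda$. If $x_t\le1$, then $\ell_t\le1$, so $\zeta'\ge1$
gives $y_{t+1}-y_t\le\bL_{t+1}-\bL_t$, and hence $x_{t+1}\le1$. Thus all $x_t$ lie in
$(0,1]$, and we take $X=\{x_0,\dots,x_K\}$.

\emph{Comparison with the iterates.} We show that $u_k\ge\ell_k$ for $0\le k\le K$. By
Lemma~\ref{lem_Gamma}(a) and \eqref{eq_y},
\begin{align*}
(1-\theta)\sum_{t<k}\eta_t\ell_t
&=(1-\theta)\ell_0\min\{\Lambda_k,\lambda\}+\zeta(y_k)-\zeta(\omega)\\
&\overset{(a)}{=}\zeta(y_k)-(1-\theta)\ell_0(\bL_k-\Lambda_k)
\ \ge\ \zeta(y_k)-(\bL_k-\Lambda_k),
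\end{align*}
where $(a)$ uses $\zeta(\omega)=(1-\theta)\ell_0\lambda$ and
$\lambda-\min\{\Lambda_k,\lambda\}=\bL_k-\Lambda_k$. Since $x_k=1$ whenever
$\bL_k\ne\Lambda_k$, we also have $\Lambda_kx_k=y_k+\theta-(\bL_k-\Lambda_k)$. Consequently,
\begin{align}\label{eq_exponent}
\Lambda_kx_k-(1-\theta)\sum_{t<k}\eta_t\ell_t\le y_k+\theta-\zeta(y_k)
=\theta\log\frac{m-1}{y_k}.
\end{align}
Suppose $u_t\ge\ell_t$ for all $t<k$, which is vacuous for $k=0$. Then \eqref{eq_KL} and
\eqref{eq_exponent} give $(1-p_k(x_k))/p_k(x_k)\le1/y_k$. By \eqref{eq_odds},
$u_k\ge x_k/(1+\theta/y_k)=\ell_k$, which completes the induction.

\emph{Solving the recursion.} Let $\phi(y)=ye^{-\theta/y}$, so that
$\phi'(y)=e^{-\theta/y}\zeta'(y)$. Since $e^{-\theta/y}$ is increasing in $y$ and
$y_{t+1}\ge y_t$,
\begin{align*}
\phi(y_{t+1})-\phi(y_t)\ge e^{-\theta/y_t}\big(\zeta(y_{t+1})-\zeta(y_t)\big)
=(1-\theta)(\bL_{t+1}-\bL_t)\frac{\phi(y_t)}{\bL_t}.
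\end{align*}
This rearranges to
\begin{align*}
\frac{\phi(y_{t+1})}{\bL_{t+1}}\ge
\Big(1-\theta+\theta\frac{\bL_t}{\bL_{t+1}}\Big)\frac{\phi(y_t)}{\bL_t}.
\end{align*}
Multiplying over $t<k$, we conclude that
\begin{align*}
u_k\ge\ell_k\ge\frac{\phi(y_k)}{\bL_k}
\ge\frac{e^{-\theta/\omega}}{1+\theta/\omega}\,\Gamma_k(\theta,\lambda)
\overset{(b)}{\ge}e^{-8\theta}\,\Gamma_k(\theta,\lambda)
\overset{(c)}{\ge}e^{-9\theta}\,\Gamma_k(\theta,\log m).
\end{align*}
Here $(b)$ uses $1+\theta/\omega\le e^{\theta/\omega}$ and \eqref{eq_omega}. For $(c)$, note
that $\lambda\ge(\log m)/e$ by \eqref{eq_omega}, so Lemma~\ref{lem_Gamma}(c) gives
$\Gamma_k(\theta,\lambda)\ge\Gamma_k(\theta,(\log m)/e)\ge e^{-\theta}\Gamma_k(\theta,\log m)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_main}]
Apply Theorems~\ref{thm_upper} and~\ref{thm_lower} with $R=1$, $D_w=\log m$ and $K=k$.
\end{proof}

We record two consequences. By Lemma~\ref{lem_Gamma}(d), the lower bound of
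Theorem~\ref{thm_lower} at $k\ge1$ is at least
\begin{align}\label{eq_power}
e^{-9\theta_R}H\min\{1,(\log m)/\Lambda_k\}^{\theta_R}.
\end{align}
Hence the exponent $\theta_R$ in Corollary~\ref{cor_constant} is exact for KL-RPMD at every
level. Next, take $R=1$ in \eqref{eq_power}. Any stepsizes that guarantee
$W_k\le\epsilon<e^{-9(1-\gamma)}H$ must then satisfy
$\Lambda_k\ge e^{-9}(\log m)(H/\epsilon)^H$. In this sense KL-RPMD needs either exponentially
many iterations or exponentially large stepsizes.

Uncertainty also changes the effect of geometric stepsizes. The growth factor $1/\gamma$,
which is the usual choice for standard MDPs \cite{Xiao}, is too small in the robust setting.

\begin{corollary}\label{cor_separation}
Run KL-RPMD with $m$ actions and stepsizes such that $\Lambda_k=\gamma^{-(k-1)}\log m$ for
$k\ge1$. Then $g_k\le Hk\gamma^{k-1}$ on every standard MDP, whereas
\begin{align*}
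e^{-9(1-\gamma)}H\big(1-(1-\gamma)^2\big)^{k-1}\le W_k\le H\big(1-(1-\gamma)^2\big)^{k-1}.
\end{align*}
\end{corollary}

\begin{proof}
The bounds on $W_k$ follow from Theorem~\ref{thm_main}, since
$\gamma+(1-\gamma)\gamma=1-(1-\gamma)^2$. For a standard MDP, let
$S_k=\sum_{t<k}\eta_tG_{t+1}$. The stepsizes satisfy $\eta_0=D_w=\log m$ and
$\gamma\eta_t\le\eta_{t-1}$ for $t\ge1$. Summing \eqref{eq_step} with $R=0$ therefore gives
$S_k\le D_w\one+P(\gamma\eta_0G_0+S_{k-1})$, and so
$\norm{S_k}_\infty\le H\log m+\norm{S_{k-1}}_\infty$. Since $S_0=0$, we get
$\Lambda_kg_k\le\norm{S_k}_\infty\le kH\log m$.
\end{proof}

For $\gamma\ge1/2$ and small $\epsilon$, these stepsizes thus need $\cO(H\log(H/\epsilon))$
iterations on standard MDPs, and $\Theta(H^2\log(H/\epsilon))$ in the worst case on robust
ones.

\subsection{KL Divergence with Constant Stepsizes}

The instance in Theorem~\ref{thm_lower} depends on the stepsizes and grows with $K$. A
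geometric grid gives one small instance that is hard for all constant stepsizes at once.

\begin{theorem}\label{thm_exponential}
Let $n\ge4$ be an integer, $R\in(0,1]$, and $\gamma=(n-1)/(n-1+R)$, so that $H\le n/R$. Let
$X=\{(1-1/n)^j:0\le j\le n\}$. On the instance $\cM(X,R,2)$, which has $n+3$ states, KL-RPMD
with any positive stepsizes satisfies
\begin{align*}
V^{\pi_k}_r(s_x)-V^*_r(s_x)\ge H/12,\qquad\forall x\in X,
\end{align*}
for all $k\ge1$ with $\Lambda_k\le\eta_0e^{(n-2)/3}$. For any constant stepsize, this covers
all $1\le k\le e^{(n-2)/3}$.
\end{theorem}

\begin{proof}
Here $\theta=\theta_R=1/n$. Let $q=1-\theta$, and note that $q\le1/(1+\theta)$ and
$q\le e^{-\theta}$. For $k\ge1$ put $\bar u_k=\Lambda_k^{-1}\sum_{t<k}\eta_tu_t\le1$.
Applying \eqref{eq_odds} with $x=1$ and $p_0(1)=1/2$ gives $\bar u_1=u_0\ge q$.

Suppose that $\bar u_k\ge q^{n-1}$. Then some $x\in X$ satisfies
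$q^2\bar u_k\le x\le q\bar u_k$. For this $x$ the right-hand side of \eqref{eq_KL} is at most
$1$, so \eqref{eq_odds} gives
\begin{align}\label{eq_cube}
u_k\ge x/(1+\theta)\ge q^3\bar u_k.
\end{align}
With $\tau=\Lambda_k/\Lambda_{k+1}$, it follows that
\begin{align*}
\bar u_{k+1}=\tau\bar u_k+(1-\tau)u_k\ge\big(q^3+(1-q^3)\tau\big)\bar u_k
\overset{(a)}{\ge}\tau^{1-q^3}\bar u_k\overset{(b)}{\ge}\tau^{3\theta}\bar u_k,
\end{align*}
where $(a)$ is the weighted AM--GM inequality and $(b)$ uses $1-q^3\le3\theta$. By induction,
every $k\ge1$ with $\Lambda_k\le\eta_0e^{(n-2)/3}$ satisfies
\begin{align*}
\bar u_k\ge q(\eta_0/\Lambda_k)^{3\theta}\ge qe^{-(n-2)\theta}\ge q^{n-1}.
\end{align*}
For these $k$, \eqref{eq_cube} gives $u_k\ge q^4/e\ge(3/4)^4/e>1/9$. Finally, every $x\in X$
is at least $q^n>1/4$, so \eqref{eq_value} yields
$V^{\pi_k}_r(s_x)/H\ge\min\{x,qu_k\}\ge1/12$.
\end{proof}

For uniform $\rho$, the averaged gap on this instance is at least $H/17$, while $M\le n+3$
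and $M'\le(n+3)H$. So for no fixed $\alpha>0$ does constant-stepsize KL-RPMD admit a bound
of the form $\mathrm{poly}(|\cS|,|\cA|,H,M,M')\,k^{-\alpha}$, however the stepsize is tuned.
This remains true for a level as small as $R=1/n$. In contrast, on a standard MDP with two
actions and $\eta\ge1$, Corollary~\ref{cor_constant} gives a gap below $H/17$ after $\cO(H)$
iterations.

\subsection{Euclidean Divergence with Constant Stepsizes}

The same family shows that both terms in Theorem~\ref{thm_bounded} are needed.

\begin{theorem}\label{thm_euclid}
Let $\gamma\in[1/2,1)$ and $0<\epsilon\le H/8$. There is an instance $\cM(X,1,2)$ with at
most $H\log(H/\epsilon)+3$ states with the following property. For every $\eta>0$, RPMD with
the Euclidean divergence, uniform $\pi_0$ and constant stepsize $\eta$ has
$\norm{V^{\pi_k}_r-V^*_r}_\infty>\epsilon$ whenever
\begin{align*}
k<\max\Big\{\frac H{16}\log\frac H\epsilon,\ \frac{H^2}{160\,\eta\epsilon}\Big\}.
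\end{align*}
\end{theorem}

\begin{proof}
Let $\theta=1-\gamma\le1/2$, $\epsilon'=\epsilon/H\le1/8$ and $q=\gamma/(1+3\theta)$. Let $n$
be the largest integer with $q^n>(1+3\theta)\epsilon'$. Since $(1+3\theta)\epsilon'<1$ and
$q\le e^{-\theta}$, we have $0\le n\le H\log(1/\epsilon')$. Take $X=\{q^j:0\le j\le n\}$.
With two actions the divergence equals $2(p-p_k(x))^2$, so by \eqref{eq_adv} the update
\eqref{eq_update} reads
\begin{align}\label{eq_euclid}
p_{k+1}(x)=\mathrm{Proj}_{[0,1]}\Big(p_k(x)-\frac{\eta(x-\gamma u_k)}{4\theta}\Big),
\qquad p_0(x)=\frac12.
\end{align}
For $0\le j\le n$, let $T_j$ be the first $k$ with $p_k(q^j)<1/4$, or $\infty$ if there is
none. Set $T_{-1}=0$. For $k<T_j$, \eqref{eq_odds} gives
\begin{align}\label{eq_euclid_u}
u_k\ge q^j/(1+3\theta),\qquad\text{that is,}\qquad\gamma u_k\ge q^{j+1}.
\end{align}
Since $1-q\le4\theta$, it follows from \eqref{eq_euclid} that for $k<T_j$,
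\begin{align*}
p_{k+1}(q^j)\ge p_k(q^j)-\eta q^j,\qquad\text{and, if $j<n$,}\qquad
p_{k+1}(q^{j+1})\ge p_k(q^{j+1}).
\end{align*}
The second inequality shows that $p_k(q^j)\ge1/2$ for all $k\le T_{j-1}$, which is also true
for $j=0$. The first then gives $T_j\ge T_{j-1}+\max\{1,q^{-j}/(4\eta)\}$. Summing over $j$,
\begin{align*}
T_n\ge\max\Big\{n+1,\ \frac{q^{-(n+1)}-1}{4\eta(q^{-1}-1)}\Big\}.
\end{align*}
We have $\log(1/q)\le q^{-1}-1=4\theta/\gamma\le8\theta$. By the choice of $n$ and
$\epsilon'\le1/8$,
\begin{align*}
q^{-(n+1)}\ge\frac2{5\epsilon'}\ge
\max\Big\{\frac1{\sqrt{\epsilon'}},\ 1+\frac1{5\epsilon'}\Big\}.
\end{align*}
Hence $T_n\ge\max\{\log(1/\epsilon')/(16\theta),\,1/(160\eta\theta\epsilon')\}$, which is the
stated threshold. For $k<T_n$, \eqref{eq_euclid_u} gives $u_k>\epsilon'$, that is,
$g_k>\epsilon$.
\end{proof}

In this range of $\gamma$ and $\epsilon$, Theorems~\ref{thm_bounded} and~\ref{thm_euclid}
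show that the worst-case complexity of Euclidean RPMD is
$\Theta(H\log(H/\epsilon)+H^2/(\eta\epsilon))$ for every $\eta>0$, with absolute constants.
With a constant stepsize, the choice between the two standard divergences thus decides
between polynomial and exponential complexity in $H$.

\section{Stochastic Robust Policy Mirror Descent without Mismatch Coefficients}
\label{sec_stochastic}

We now let $\widehat Q_k$ in \eqref{eq_update} be random, under the noise condition of
\cite[Section 4]{LLZ}. Neither unbiasedness nor independence is required.

\begin{theorem}\label{thm_stochastic}
Suppose $\EE\norm{\widehat Q_t-Q^{\pi_t}_r}_\infty\le\sigma$ for all $t$. Let the stepsizes be
deterministic, with $\eta_0\ge D_w$ and $\Lambda_{t+1}\ge2\Lambda_t$ for all $t$. Then for
every $k\ge1$, SRPMD satisfies
\begin{align*}
\EE\norm{V^{\pi_k}_r-V^*_r}_\infty\le H\Big(\frac{1+\gamma}2\Big)^{k-1}+4H^2\sigma.
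\end{align*}
\end{theorem}

\begin{proof}
By \eqref{eq_monotone}, $G_k\le G_{t+1}+2H\sum_{j=t+1}^{k-1}\sigma_j\one$ for $t<k$. Multiply
by $\eta_t$, bound $\eta_tG_{t+1}$ by \eqref{eq_step} with $R=1$, and sum over $t<k$. On
every sample path this gives
\begin{align*}
\Lambda_kg_k\le D_w+\gamma\sum_{t<k}\eta_tg_t+2H\sum_{t<k}\eta_t\sum_{j=t}^{k-1}\sigma_j
=D_w+\gamma\sum_{t<k}\eta_tg_t+2H\sum_{j<k}\Lambda_{j+1}\sigma_j.
\end{align*}
Since $\sum_{j<k}\Lambda_{j+1}\le2\Lambda_k$, taking expectations yields
\begin{align*}
\Lambda_k\EE g_k\le D_w+\gamma\sum_{t<k}\eta_t\EE g_t+4H\sigma\Lambda_k.
\end{align*}
Put $u_t=(\EE g_t-4H^2\sigma)/H\le1$. Using $1+\gamma H=H$, the last inequality becomes
$\Lambda_ku_k\le(1-\gamma)D_w+\gamma\sum_{t<k}\eta_tu_t$, for every $k\ge1$.
Lemma~\ref{lem_Gamma}(b) gives $u_k\le\Gamma_k(1-\gamma,D_w)$, which is at most
$((1+\gamma)/2)^{k-1}$ as in the proof of Corollary~\ref{cor_linear}.
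\end{proof}

The corresponding result in \cite[Section 4]{LLZ} has contraction factor $1-(1-\gamma)/M$ and
noise floor $4MH^2\sigma$. To compare sample complexities, suppose that each iterate can be
evaluated to expected accuracy $\sigma$ from $C/\sigma^2$ samples. With
$\sigma=\epsilon/(8H^2)$, Theorem~\ref{thm_stochastic} gives expected gap $\epsilon<H$ from
$\cO(CH^5\epsilon^{-2}\log(2H/\epsilon))$ samples in total. This removes the factor $M^3$
from the bound in \cite[Section 5]{LLZ}. The temporal difference method used there provides
such a $C$, up to logarithmic factors, when the stationary state-action probabilities of the
iterates are bounded away from zero. We do not remove that exploration requirement.

\section{Concluding Remarks}\label{sec_conclusion}

We have determined the worst-case error of KL-RPMD for every stepsize sequence up to a factor
$e^{9(1-\gamma)}$, and the complexity of constant-stepsize Euclidean RPMD up to an absolute
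constant. Mismatch coefficients are not needed for linear convergence. Growing stepsizes, on
the other hand, are needed for KL-RPMD to run in polynomial time. Several questions remain.

First, for $0<R<1$ our bounds agree on the exponent for constant stepsizes, but they need not
agree for growing ones. It would be useful to find the sharp rate in that regime, and also
for specific sets such as total variation or KL balls.

Second, we have not shown that the noise floor in Theorem~\ref{thm_stochastic} is optimal, and
we make no optimality claim for the resulting sample complexity.

Finally, our lower bounds carry over to any class of uncertainty sets that contains the
$(\mathbf{s},\mathbf{a})$-rectangular ones. The upper bounds rely on \eqref{eq_Q}, and their
analogue for $\mathbf{s}$-rectangular sets is not addressed here.

\appendix
\section{Deferred Proof from Section~\ref{sec_structure}}\label{sec_appendix}

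\begin{proof}[Proof of Lemma~\ref{lem_Gamma}]
Write $\Gamma_t=\Gamma_t(\theta,\lambda)$.

(a) Since $\Lambda_t+\lambda=\bL_t+\min\{\Lambda_t,\lambda\}$, we have
\begin{align*}
\eta_t=(\bL_{t+1}-\bL_t)+\big(\min\{\Lambda_{t+1},\lambda\}-\min\{\Lambda_t,\lambda\}\big).
\end{align*}
The second difference vanishes unless $\Lambda_t\le\lambda$, and in that case $b_t=b_0$.
Multiplying by $b_t$ and summing gives the identity.

(b) By \eqref{eq_Gamma},
$\bL_{t+1}\Gamma_{t+1}-\bL_t\Gamma_t=(1-\theta)(\bL_{t+1}-\bL_t)\Gamma_t$. Also
$\bL_0=\lambda$, and $\Gamma_t=1$ whenever $\Lambda_t\le\lambda$. Summing over $t<j$ and using
(a), we find that for $\Lambda_j>\lambda$,
\begin{align*}
\Lambda_j\Gamma_j=\lambda+(1-\theta)\Big(\sum_{t<j}\eta_t\Gamma_t-\lambda\Big)
=\theta\lambda+(1-\theta)\sum_{t<j}\eta_t\Gamma_t.
\end{align*}
We prove $u_j\le\Gamma_j$ by induction on $j$. If $\Lambda_j\le\lambda$, then
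$u_j\le1=\Gamma_j$. Otherwise the claim follows from the last identity, the assumed
inequality for $u_j$, and the induction hypothesis.

(c) Let $r_t$ and $r_t'$ be the ratio $\bL_t/\bL_{t+1}$ computed with $\lambda$ and $\lambda'$,
respectively. As a function of $\lambda$, this ratio equals $\Lambda_t/\Lambda_{t+1}$ up to
$\Lambda_t$, equals $\lambda/\Lambda_{t+1}$ between $\Lambda_t$ and $\Lambda_{t+1}$, and
equals $1$ afterwards. Hence $r_t\le r'_t\le1$, which gives the upper bound. With
$\tau_t=r_t/r'_t\in(0,1]$, we have
\begin{align*}
\frac{1-\theta+\theta r_t}{1-\theta+\theta r'_t}
=1-\theta(1-\tau_t)\frac{r'_t}{1-\theta+\theta r'_t}
\ge1-\theta+\theta\tau_t\ge\tau_t^\theta,
\end{align*}
where the last step is the weighted AM--GM inequality. The lower bound follows because
\begin{align*}
\prod_{t<k}\tau_t=\frac{\lambda}{\lambda'}\cdot
\frac{\max\{\Lambda_k,\lambda'\}}{\max\{\Lambda_k,\lambda\}}\ge\frac\lambda{\lambda'}.
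\end{align*}

(d) The lower bound follows from $1-\theta+\theta r_t\ge r_t^\theta$ and
$\prod_{t<k}r_t=\lambda/\bL_k$. For the upper bound, $\bL_{t+1}\le\bL_t+\eta$ implies
\begin{align*}
1-r_t\ge\frac{\bL_{t+1}-\bL_t}{\bL_t+\eta}\ge\log\frac{\bL_{t+1}+\eta}{\bL_t+\eta}.
\end{align*}
Therefore
$\Gamma_k\le\exp(-\theta\sum_{t<k}(1-r_t))\le((\lambda+\eta)/(\bL_k+\eta))^\theta
\le((\lambda+\eta)/\Lambda_k)^\theta$.
\end{proof}

\end{document}
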